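# Quadratic and Exponential Bounds on the Gain Spread of Three Leader-Follower Attitude Synchronization Schemes on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far three distributed attitude synchronization schemes of Li, Feng and Tayebi can be taken beyond trees by the choice of their matrix gains. One gain is assigned to each pair of agents before the connected undirected network, including the set of informed followers, is known. The *spread* of this table of gains is its largest eigenvalue divided by its smallest. For $N$ followers, a spread of order $N^2$ is necessary and sufficient for almost global asymptotic stability on all networks with an acyclic follower graph. If the followers may form a cycle, the spread must be exponential in $N$, even with one cycle, one informed follower and degrees at most three. For every fixed degree bound $\Delta\ge3$, the optimal spread is $2^{\Theta(N)}$. If the condition numbers of the individual gains are bounded by a fixed constant greater than one, it is $\Delta^{\Theta(N)}$ for all $3\le\Delta\le N$. The upper bounds are attained by explicit tables.

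## I. Introduction

In leader-follower attitude synchronization, a group of rigid bodies must align with a reference attitude that only some of them, the *informed* followers, can access. Smooth feedback cannot achieve this globally on $\mathrm{SO}(3)$, so the usual goal is almost global asymptotic stability (AGAS). This means stability together with attractivity from all initial conditions outside a set of measure zero. Li, Feng and Tayebi [1], building on [2], [3], proposed three schemes for this task: two for a constant reference and one for a time-varying reference. Each link carries a positive definite matrix gain. The results of [1] are stated for any such gains with distinct eigenvalues, provided that the follower graph is acyclic.

Cycles are a known obstacle. Long rings support stable twisted states on the circle [4], and Markdahl [5] established multistability on multiply connected manifolds, including $\mathrm{SO}(3)$. The obstacle can be removed by changing the algorithm, for instance by reshaping the coupling according to the network size [6]–[8] or by exchanging auxiliary variables [9]. For Kuramoto oscillators with the standard coupling, there are conditions under which one given weighted graph synchronizes [10], [11], and any connected graph can be made synchronizing by duplicating vertices [12]. These results do not say whether one choice of gains can make the unmodified schemes work on a whole class of networks, or how unequal those gains must be.

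We address this question for gains that are indexed by pairs of agents and fixed in advance, like the formulas used in the simulations of [1]. The contributions are as follows.

1. For acyclic follower graphs with arbitrary informed followers, which is the class considered in [1], the optimal spread lies between $N^2/700$ and $4N^2$ for large $N$. In particular, arbitrary gains do not suffice on this class.
2. An explicit table removes the acyclicity assumption from all three schemes. Its spread is at most $(50\Delta)^{N-1}$ when follower degrees are at most $\Delta$.
3. For $\Delta\ge3$ and large $N$, every table that achieves this has spread at least $2^{cN}$, however anisotropic its matrices are. If their condition numbers are at most a fixed $\chi$, the spread is at least $\Delta^{cN/\chi}$. Here $c>0$ is an absolute constant.

To our knowledge, these are the first lower bounds for such schemes that allow the designer an arbitrary matrix on every pair. They concern the schemes of [1], not the modified algorithms of [6]–[9].

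Sections II and III give the notation and the problem. Section IV collects the lemmas. Sections V and VI treat acyclic and general follower graphs, Section VII gives a small example, and Section VIII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $x^\times y=x\times y$, define $\psi$ by $\psi(B)^\times=\frac12(B-B^\top)$, and put $\mathbf E(A)=\frac12(\mathrm{tr}(A)I-A)$ for symmetric $A$. The eigenvalues of $\mathbf E(A)$ are the pairwise averages of those of $A$.

The rotation by $\theta$ about a unit vector $u$ is $\mathcal R(\theta,u)$. It lifts to the unit quaternion $\mathbf q(\theta,u)=\cos\frac\theta2+u\sin\frac\theta2$. Rodrigues' formula gives

$$
\tfrac12\mathrm{tr}\big(A(I-\mathcal R(\theta,u))\big)=(1-\cos\theta)\,u^\top\mathbf E(A)u,\qquad \|I-\mathcal R(\theta,u)\|^2=2(1-\cos\theta)\le\theta^2. \tag{1}
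$$

### B. Graph Theory

The followers are $1,\dots,N$ and the leader is $0$. A *network* is a connected simple undirected graph on $\{0,\dots,N\}$. The neighbors of $i$ form the set $\mathcal N(i)$, and the informed followers are those in $\mathcal N(0)$. Deleting $0$ leaves the *follower graph*. We consider two classes:

- $\mathcal F_N$ consists of the networks whose follower graph is acyclic. This is Assumption 1 of [1], without the convention that informed followers are numbered first.
- $\mathcal D_{N,\Delta}$ consists of the networks with $|\mathcal N(i)|\le\Delta$ for every follower $i$. Thus $\mathcal D_{N,N}$ contains all networks.

## III. Problem Formulation

The followers obey $\dot R_i=R_i\omega_i^\times$ and $J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i$, with $J_i=J_i^\top>0$. The leader is either constant or obeys

$$\dot R_0=R_0\omega_0^\times,\qquad \dot\omega_0=\sigma_0,\qquad \dot\sigma_0=P\sigma_0 .$$

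Each eigenvalue of $P$ either has negative real part or is simple, imaginary and nonzero. Hence $\omega_0$ is bounded.

We recall the schemes of [1]. All scalar gains are positive, $\dot{\hat R}_i=\hat R_i\hat\omega_i^\times$, and $(\hat R_0,\hat\omega_0,\hat\sigma_0)=(R_0,\omega_0,\sigma_0)$.

*Scheme 1 (constant reference, no observer):*
$$\tau_i=-k_R\sum_{j\in\mathcal N(i)}\psi(A_{ij}R_j^\top R_i)-k_\omega\omega_i .$$

*Scheme 2 (constant reference, observer):*
$$\dot{\hat\omega}_i=-\sum_{j\in\mathcal N(i)}\big[k_R\psi(A_{ij}\hat R_j^\top\hat R_i)+k_\omega(\hat\omega_i-\hat\omega_j)\big].$$

*Scheme 3 (time-varying reference, observer):*
$$
\begin{aligned}
\dot{\hat\omega}_i&=\hat\sigma_i-\sum_{j\in\mathcal N(i)}\big[k_R\hat R_j^\top\psi(A_{ij}\hat R_i\hat R_j^\top)+k_\omega(\hat\omega_i-\hat\omega_j)\big],\\
\dot{\hat\sigma}_i&=P\hat\sigma_i-k_\sigma\sum_{j\in\mathcal N(i)}(\hat\sigma_i-\hat\sigma_j).
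\end{aligned}
$$

In Schemes 2 and 3, each body tracks its own estimate. Put $\bar R_i=\hat R_i^\top R_i$, $\omega_i^d=\bar R_i^\top\hat\omega_i$ and $\bar\omega_i=\omega_i-\omega_i^d$. The torque is

$$
\tau_i=\omega_i^d\times J_i\omega_i^d+J_i\bar R_i^\top\dot{\hat\omega}_i-\varrho\,\Sigma_i\bar\omega_i-\bar k_R\psi(\bar A_i\bar R_i)-\bar k_\omega\bar\omega_i ,
$$

where $\bar A_i=\bar A_i^\top>0$ and $\Sigma_i=(J_i\omega_i)^\times-(\omega_i^d)^\times J_i-J_i(\omega_i^d)^\times$ is skew-symmetric. Differentiation gives

$$
\dot{\bar R}_i=\bar R_i\bar\omega_i^\times,\qquad J_i\dot{\bar\omega}_i=(1-\varrho)\Sigma_i\bar\omega_i-\bar k_R\psi(\bar A_i\bar R_i)-\bar k_\omega\bar\omega_i . \tag{2}
$$

Two signs in the feedforward terms printed in [1] have been adjusted so that (2), the error equation used there, holds. In [1], $\varrho=0$ in Scheme 2 and $\varrho=1$ in Scheme 3. We allow either value in both.

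A *table* assigns a symmetric positive definite matrix $A_{ij}=A_{ji}$ to each pair in $\{0,\dots,N\}$. It is *admissible* if each matrix has three distinct eigenvalues, as required in [1]. Its *spread* and *anisotropy* are, respectively,

$$
\frac{\max_{ij}\lambda_{\max}(A_{ij})}{\min_{ij}\lambda_{\min}(A_{ij})}\qquad\text{and}\qquad\max_{ij}\frac{\lambda_{\max}(A_{ij})}{\lambda_{\min}(A_{ij})}.
$$

Fix a scheme, a leader motion and all parameters other than the table. None of our bounds on the spread depends on these choices. A table *serves* a network if the motion in which all states and estimates equal those of the leader is AGAS. It serves a class if it serves each member. Let $\kappa^*(\mathcal C)$ be the infimum of the spreads of admissible tables that serve the class $\mathcal C$. Let $\kappa_\chi^*(\mathcal C)$ be the same infimum over tables of anisotropy at most $\chi$.

**Problem 1.** Determine the growth of $\kappa^*(\mathcal F_N)$.

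**Problem 2.** Decide whether a table can serve $\mathcal D_{N,\Delta}$, and at what spread.

## IV. Useful Lemmas

For a network and a configuration $X=(X_1,\dots,X_N)\in\mathrm{SO}(3)^N$, with $X_0=I$, define the energy

$$U(X)=\tfrac12\sum_{\text{edges }\{i,j\}}\mathrm{tr}\big(A_{ij}(I-X_j^\top X_i)\big),$$

and put $r_{ij}=\|X_i-X_j\|$. The energy vanishes only at $\mathbf I=(I,\dots,I)$. Its formula is invariant under a common left multiplication of $X_0,\dots,X_N$.

A *second-order critical point* is a critical point with positive semidefinite Hessian. A *trap* is a nonempty open set $\Omega$ with $\mathbf I\notin\overline\Omega$ and $\inf_\Omega U<\min_{\partial\Omega}U$.

**Lemma 1.** *For each of the three schemes, the following statements hold.*

1. *If $\mathbf I$ is the only second-order critical point of $U$, then the table serves the network.*
2. *If $U$ has a trap, then the attitudes fail to synchronize from a set of initial conditions of positive measure.*

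*Proof.* See Appendix A.

**Remark 1.** If the network, leader included, is a tree, then the relative rotations along its edges are independent coordinates. By (1), every table satisfies item 1. The analysis in [1] applies to this case, since it uses that the network has exactly $N$ edges. That count fails in $\mathcal F_N$ when a component of the follower graph contains two informed followers. Lemma 1 also covers Scheme 3 with $\varrho=0$, whose almost global stability was left open in [1].

The upper bounds rest on the next inequality. Testing stability by moving one side of a cut is a known idea; see [7] for the circle.

**Lemma 2.** *Let $A_{ij}=w_{ij}I$, and let $X$ be a second-order critical point. Write the edges leaving a vertex set $T$ as $(i,j)$ with $i\in T$, and split them into sets $F$ and $F'$ with total weights $w(F)$ and $w(F')$. If the matrices $X_iX_j^\top$, $(i,j)\in F$, are pairwise within distance $\delta$, then every $e\in F$ satisfies*

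$$\big(w(F)-w(F')\big)\,r_e\le2w(F)\,\delta+2\sum_{f\in F'}w_fr_f .$$

*Proof.* See Appendix B.

The remaining lemmas concern arbitrary tables. The *strength* of a pair $e$ is $s_e=\lambda_{\min}(\mathbf E(A_e))$, and a corresponding unit eigenvector is its *soft axis*. A *link* between $x$ and $y$ is one of the following:

- the edge $\{x,y\}$, with strength $s_{xy}$;
- a family of paths $x$–$z$–$y$, $z\in Z$, with strength $\frac12\sum_{z\in Z}\min\{s_{xz},s_{zy}\}$.

A cyclic sequence of vertices $v_0,\dots,v_m=v_0$ is *twisted* in $X$ if $X_{v_{l-1}}^\top X_{v_l}=\mathcal R(\theta_l,u_l)$ with $|\theta_l|<\pi$ and $\mathbf q(\theta_1,u_1)\cdots\mathbf q(\theta_m,u_m)=-1$. The following is a quantitative form of the topological obstruction in [5].

**Lemma 3.** *Suppose that consecutive vertices of a cyclic sequence are joined in the network by edge-disjoint links of strength at least $\beta$. If the sequence is twisted in some $X$ with $U(X)<2\beta$, then $U$ has a trap.*

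*Proof.* See Appendix C.

A very anisotropic gain acts as a hinge: only rotations about its soft axis are cheap. A twist must then close up exactly, using axes chosen by the designer. This is possible if the hinges may be selected and ordered freely.

**Lemma 4.** *There is an absolute constant $M_0$ with the following property. From any list of $M_0$ unit vectors in $\mathbb R^3$, one can select and order $m\ge4$ entries $a_1,\dots,a_m$, and choose angles $\theta_l$, such that*

$$\mathbf q(\theta_1,a_1)\cdots\mathbf q(\theta_m,a_m)=-1,\qquad \sum_l\theta_l^2\le\tfrac13 .$$

*Proof.* See Appendix D.

Multiplying a table by a positive scalar does not affect its traps. In all lower bounds we therefore normalize $\min_es_e=1$ and put $\bar\kappa=\max_e\lambda_{\max}(\mathbf E(A_e))$. Then $\bar\kappa$ is at most the spread. The *scale* of $e$ is $\lfloor\log_2s_e\rfloor$. It lies in $\{0,\dots,L-1\}$, where $L=1+\lfloor\log_2\bar\kappa\rfloor$.

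A follower $h$ is a *hub* of a pair $\{x,y\}$ of other followers if $\min\{s_{hx},s_{hy}\}\ge s_{xy}$. The pair is *good* if it has at least $N/7$ hubs. Put $M_1=28M_0$. A scale is *crowded* if it contains $M_1$ vertex-disjoint good pairs.

**Lemma 5.** *For every table and all $N$ above an absolute constant, the following statements hold.*

1. *At least $N(N-1)/10$ pairs are good.*
2. *The good pairs of a scale that is not crowded can be partitioned into at most $2M_1$ stars.*
3. *If scale $j$ is crowded, there is a cycle of followers $x_1,y_1,h_1,\dots,x_m,y_m,h_m$, with $m\le M_0$, whose edges have strength at least $2^j$. It has a twisted configuration of energy at most $2^j/3$ with $X_{x_1}=X_{y_m}=X_{h_m}=I$.*

*Proof.* See Appendix E.

## V. Attitude Synchronization over Acyclic Follower Graphs

For Problem 1, consider the table

$$A_{0i}=I,\qquad A_{ij}=4N^2I\quad(i,j\ge1). \tag{3}$$

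It makes each component of the follower graph so stiff that the leader acts on it essentially as on one body.

**Theorem 1.** *There is an absolute constant $N_0$ such that the following statements hold for each of the three schemes.*

1. *For $N\ge2$, every table sufficiently close to (3) serves $\mathcal F_N$.*
2. *For $N\ge N_0$, every table of spread at most $N^2/700$ fails to serve some network whose follower graph is a tree.*

*Consequently, $N^2/700\le\kappa^*(\mathcal F_N)\le4N^2$ for $N\ge N_0$.*

*Proof.* See Appendix F.

## VI. Attitude Synchronization over General Follower Graphs

For Problem 2, put $\Delta_k=\min\{k,\Delta\}$ and consider

$$A_{ij}=w_{\max\{i,j\}}I,\qquad w_1=1,\qquad w_k=\frac{w_{k-1}}{50\Delta_k}\quad(k\ge2). \tag{4}$$

The spread of this table is at most $(50\Delta)^{N-1}$. For $\Delta=N$ it equals $50^{N-1}N!$.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$, and a function $N_1(\chi)$, such that the following statements hold for each of the three schemes and all $3\le\Delta\le N$.*

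1. *Every table sufficiently close to (4) serves $\mathcal D_{N,\Delta}$.*
2. *For $N\ge N_0$, every table of spread less than $2^{cN}$ fails to serve some network with one cycle, one informed follower and maximum degree three.*
3. *For $N\ge N_1(\chi)$, every table of anisotropy at most $\chi$ that serves $\mathcal D_{N,\Delta}$ has spread at least $\Delta^{cN/\chi}$.*

*Consequently, $\kappa^*(\mathcal D_{N,\Delta})=2^{\Theta(N)}$ for each fixed $\Delta$. For each fixed $\chi>1$, one has $\kappa^*_\chi(\mathcal D_{N,\Delta})=\Delta^{\Theta(N)}$ uniformly in $\Delta$.*

*Proof.* See Appendix G.

**Remark 2.** Without a degree bound, (4) becomes $w_k=1/(50^{k-1}k!)$. Two neighbors can compute their gain from their indices alone, without knowing the network or $N$. The perturbation in item 1 is needed only to meet the distinct-eigenvalue convention of [1].

**Remark 3.** With bounded gains, a large spread forces slow convergence. The lower bounds are proved for $\bar\kappa$. Hence, for large $N$, a table with $\|A_{ij}\|\le1$ that serves $\mathcal D_{N,3}$ has a pair of strength $s\le2^{-cN}$. Take a path network in which a follower is a leaf attached by that pair. The Hessian $\mathbf H>0$ of $U$ at $\mathbf I$ then has an eigenvalue at most $s$.

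Let $J=\mathrm{diag}(J_i)$ and suppose that $s<k_\omega^2/(4k_R\|J\|)$. The matrix $\lambda^2J+\lambda k_\omega I+k_R\mathbf H$ is positive definite at $\lambda=0$ and has a negative eigenvalue at $\lambda=-2k_Rs/k_\omega$. The linearization of Scheme 1 therefore has a mode with decay rate below $2^{1-cN}k_R/k_\omega$.

## VII. Example

The lower bounds are asymptotic, but traps also occur in small networks. The network simulated in [1] has edges $\{0,1\}$, $\{0,2\}$, $\{1,3\}$, $\{3,5\}$, $\{3,6\}$, $\{4,5\}$ and $\{2,7\}$. Its observers use

$$A_{0i}=\mathrm{diag}(14+i,15+i,16+i),\qquad A_{ij}=\mathrm{diag}(10+k,11+k,12+k),\quad k=\max\{i,j\}.$$

Add the edge $\{4,7\}$. The follower graph becomes a tree, so the network remains in $\mathcal F_7$. The edges of the cycle $0,1,3,5,4,7,2,0$ have strengths $15.5$, $13.5$, $15.5$, $15.5$, $17.5$, $17.5$ and $16.5$, with common soft axis $[0\ 0\ 1]^\top$.

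At $f=13.5$, the sum $\sum_e\arcsin(f/s_e)$ exceeds $2\pi$, because one term equals $\pi/2$ and six exceed $\pi/4$. So for some $f\in(0,13.5)$ the angles $\theta_e^*=\arcsin(f/s_e)<\pi/2$ sum to $2\pi$. By the Lagrange conditions, $\theta^*$ is the unique minimizer of the strictly convex function $\sum_es_e(1-\cos\theta_e)$ on $\{\theta\in[0,\pi/2]^7:\sum_e\theta_e\ge2\pi\}$. Call the minimum $U^*$.

Let $\Omega$ consist of the configurations in which the cycle is twisted and its seven rotation angles are below $\pi/2$. On $\overline\Omega$ these angles sum to at least $2\pi$, by the triangle inequality on the unit quaternions. Thus (1) gives $U>U^*$ on $\partial\Omega$. Rotating by $\theta_e^*$ about the soft axis, with $X_6=X_3$, attains $U^*$ inside $\Omega$. Hence $\Omega$ is a trap. The almost global claims in Theorems 1–3 of [1] therefore need a further hypothesis on the network or on the gains.

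## VIII. Conclusion

The schemes of [1] work with arbitrary gains when the leader and followers together form a tree. With gains fixed in advance, they extend to all acyclic follower graphs at an optimal spread of order $N^2$. They extend to all networks of degree at most a fixed $\Delta\ge3$ at an optimal spread $2^{\Theta(N)}$. For all connected networks and bounded anisotropy, the optimal spread is $N^{\Theta(N)}$.

One gap remains. When both the degrees and the anisotropy are unrestricted, we obtain only $2^{cN}\le\kappa^*(\mathcal D_{N,N})\le50^{N-1}N!$ for large $N$. We have not tried to optimize the constants.

## Appendix A: Proof of Lemma 1

Consider, on a finite power of $\mathrm{SO}(3)$, the system

$$\dot X_i=X_iv_i^\times,\qquad \mathbf M\dot v=\mathbf S(t,X,v)v-g(X)-\mathbf Dv+d(t), \tag{5}$$

under the following conditions:

- $\mathbf M$ and $\mathbf D$ are constant, symmetric and positive definite.
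- $g$ is the gradient of a real-analytic function $W$, in the sense that $\dot W=g^\top v$.
- $\mathbf S$ is continuous, skew-symmetric and smooth in $(X,v)$. It and its first derivatives in $(X,v)$ are bounded on compact sets, uniformly in $t$.
- $d$ is continuous and $\|d(t)\|\le d_0e^{-\gamma t}$ with $\gamma>0$.

In this appendix, $c$ and $C$ denote positive constants that may change from line to line.

*Step 1: every solution converges.* We follow the method of [13]. The function $\mathcal E=W+\frac12v^\top\mathbf Mv$ satisfies

$$\dot{\mathcal E}=-v^\top\mathbf Dv+v^\top d\le-c\|v\|^2+C\|d\|^2, \tag{6}$$

so $v$ is bounded. Along a fixed solution, $\|\dot g\|\le C\|v\|$, and hence

$$\tfrac{d}{dt}(g^\top\mathbf Mv)\le-\tfrac12\|g\|^2+C(\|v\|^2+\|d\|^2).$$

Put $\rho=\|v\|+\|g\|+e^{-\gamma t}$. For small $\epsilon>0$ and large $K$, the function $\Phi=\mathcal E+\epsilon g^\top\mathbf Mv+Ke^{-2\gamma t}$ satisfies $\dot\Phi\le-c\rho^2$. So $\Phi$ decreases strictly to a limit $\Phi_\infty$. Barbalat's lemma gives $\rho\to0$, and therefore $W\to\Phi_\infty$.

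Łojasiewicz's inequality [14] states that near any point $X^*$ one has $|W-W(X^*)|^\vartheta\le C\|g\|$ for some $\vartheta\in[\frac12,1)$. Cover the compact limit set of $X(t)$ by finitely many such neighborhoods, and take the largest $\vartheta$. Since $\Phi-\Phi_\infty\le|W-\Phi_\infty|+C\rho^2$, we get $(\Phi-\Phi_\infty)^\vartheta\le C\rho$ for large $t$. Thus

$$-\tfrac{d}{dt}(\Phi-\Phi_\infty)^{1-\vartheta}\ge c\rho .$$

Hence $v$ is integrable, and $X(t)$ converges to a critical point.

*Step 2: almost every limit is second-order critical.* Let $X^*$ be a critical point whose Hessian $\mathbf H$ has an eigenvector $\xi_-$ with eigenvalue $\lambda_-<0$. Use the coordinates $X_i=X_i^*\exp(x_i^\times)$. The difference $z=(\xi,\eta)$ of two solutions in the ball $\|(x,v)\|\le\delta$ satisfies

$$\dot\xi=\eta+O(\delta\|z\|),\qquad \mathbf M\dot\eta=(\mathbf S_0-\mathbf D)\eta-\mathbf H\xi+O(\delta\|z\|),$$

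uniformly in $t$, where $\mathbf S_0=\mathbf S(t,X^*,0)$. Define

$$V=\eta^\top\mathbf M\eta+\xi^\top\mathbf H\xi+2\epsilon(\mathbf H\xi)^\top\mathbf M\eta+\nu\|\xi\|^2 .$$

Up to $O(\delta\|z\|^2)$,

$$\dot V=-2\eta^\top\mathbf D\eta+2\epsilon\,\eta^\top\mathbf{HM}\eta+2\epsilon(\mathbf H\xi)^\top\big((\mathbf S_0-\mathbf D)\eta-\mathbf H\xi\big)+2\nu\xi^\top\eta .$$

Fix $\epsilon>0$ so small that the first three terms sum to at most $-c(\|\eta\|^2+\|\mathbf H\xi\|^2)$. Since $\mathbf H$ is symmetric, $|\xi^\top\mathbf H\xi|\le C\|\mathbf H\xi\|^2$. Thus $V\ge\nu\|\xi\|^2-C(\|\eta\|^2+\|\mathbf H\xi\|^2)$. With $\mu=c/(2C)$, we obtain

$$\dot V-\mu V\le-\tfrac c2\|\eta\|^2-\mu\nu\|\xi\|^2+2\nu\|\xi\|\|\eta\|+O(\delta\|z\|^2).$$

Choose $0<\nu<\min\{c\mu/2,|\lambda_-|\}$, and then $\delta$ small. This gives $\dot V\le\mu V$ and $V(\xi_-,0)<0$. If $V$ is ever negative and both solutions stay in the ball, then $V\to-\infty$, which is impossible.

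The states at time $t_0$ whose solutions stay in the ball therefore form a closed set that meets each line parallel to $(\xi_-,0)$ at most once. By Fubini's theorem this set is null. So is its preimage at time $0$, since the solution map is a local diffeomorphism. The interiors of countably many such balls cover all such points $(X^*,0)$, and it suffices to take $t_0\in\mathbb N$. This proves the claim.

*Step 3: the schemes have the form (5).* Let $\mathcal L>0$ be the Laplacian of the network with row and column $0$ removed. We use $\frac d{dt}\mathrm{tr}(A(I-R))=2\omega^\top\psi(AR)$ for $\dot R=R\omega^\times$.

- For Scheme 1, take $X_i=R_0^\top R_i$ and $v_i=\omega_i$. Then $W=k_RU$, $\mathbf M=\mathrm{diag}(J_i)$, $\mathbf S=\mathrm{diag}((J_iv_i)^\times)$, $\mathbf D=k_\omega I$ and $d=0$.
- For Scheme 2, take $X_i=R_0^\top\hat R_i$ and $v_i=\hat\omega_i$. Then $W=k_RU$, $\mathbf M=I$, $\mathbf S=0$, $\mathbf D=k_\omega\mathcal L\otimes I$ and $d=0$.
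- For Scheme 3, take $X_i=\hat R_iR_0^\top$ and $v_i=R_0(\hat\omega_i-\omega_0)$. Then $W=k_RU(X_1^\top,\dots,X_N^\top)$, $\mathbf M=I$, $\mathbf S=I\otimes(R_0\omega_0)^\times$, $\mathbf D=k_\omega\mathcal L\otimes I$ and $d_i=R_0(\hat\sigma_i-\sigma_0)$.

In the last case, the errors $\hat\sigma_i-\sigma_0$ obey a linear system with the Hurwitz matrix $I\otimes P-k_\sigma\mathcal L\otimes I$. So $d_0$ can be taken proportional to their initial size.

For each fixed observer solution, (2) also has the form (5), with $d=0$ and $W=\frac12\bar k_R\,\mathrm{tr}(\bar A_i(I-\bar R_i))$. Varying $\theta$ in (1) shows that $I$ is the only second-order critical point of this $W$.

Under the hypothesis of item 1, Steps 1 and 2 and Fubini's theorem give almost global attractivity. Stability follows by integrating (6), since each $W$ vanishes only at the identity.

For item 2, start at a point of the trap where $U<\min_{\partial\Omega}U$, transposed in Scheme 3, with small $v(0)$ and $d_0$. By (6), the solution never leaves the trap. These initial conditions contain a nonempty open set. In Schemes 2 and 3 the tracking errors vanish for almost all of them, so the bodies themselves fail to synchronize. ∎

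## Appendix B: Proof of Lemma 2

Multiply $X_i$, $i\in T$, on the left by a rotation $Y$. If $0\in T$, multiply the complement by $Y^\top$ instead. The energy changes by $\frac12\mathrm{tr}((I-Y)B)$, where

$$B=\sum_{(i,j)\in F\cup F'}w_{ij}X_iX_j^\top .$$

For $Y=\mathcal R(t,u)$, this change has the form $a\sin t+b(1-\cos t)$. Second-order criticality gives $a=0$ and $b\ge0$. Hence $\mathrm{tr}((I-Y)B)\ge0$ for every rotation $Y$.

Let $e=(i,j)\in F$ and $Q=X_iX_j^\top$. Then $B=w(F)Q+w(F')I+Z$, with $\|Z\|\le w(F)\delta+\sum_{f\in F'}w_fr_f$. The matrix $I-Q^\top$ has trace $r_e^2$ and singular values $r_e,r_e,0$. Taking $Y=Q^\top$ yields

$$\big(w(F)-w(F')\big)r_e^2\le\mathrm{tr}\big((I-Q^\top)Z\big)\le2r_e\|Z\|.$$

Divide by $r_e$ if it is nonzero. Otherwise the claim is trivial. ∎

## Appendix C: Proof of Lemma 3

By (1), an edge $e$ has energy at least $s_er_e^2/2$. Also $r_{xz}^2+r_{zy}^2\ge r_{xy}^2/2$. A link of strength at least $\beta$ between $x$ and $y$ therefore has energy at least $\beta r_{xy}^2/2$.

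On $\{U<2\beta\}$, it follows that $r_{xy}<2$ for consecutive vertices. Their relative rotation is not a half-turn, so it has a unique quaternion lift with positive real part. This lift depends continuously on $X$. The product of the lifts around the sequence is $\pm1$ and is thus locally constant.

Let $\Omega$ be the part of $\{U<2\beta\}$ where the product is $-1$. It is nonempty, open and relatively closed, so $U=2\beta$ on $\partial\Omega$. At $\mathbf I$ the energy is $0$ and the product is $1$. Hence $\Omega$ is a trap. ∎

## Appendix D: Proof of Lemma 4

Reversing an axis only reverses its angle, so we measure the distance between entries by $\arccos|a^\top a'|$. Let $n$ be a large multiple of $4$. All $O(\cdot)$ constants below are absolute.

*Selection.* Let $\varepsilon\ge0$ be the least number such that some entry $x$ has $n$ entries, including itself, within distance $\varepsilon$. Call them $a_1,\dots,a_n$, with $a_n=x$. Choose signs so that every entry has a nonnegative inner product with $x$. If $\varepsilon=0$, take $\theta_l=2\pi/n$ and we are done.

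Suppose that $\varepsilon>0$. By minimality, every ball of radius $\varepsilon/3$ contains fewer than $n$ entries. An area comparison in the projective plane covers the ball of radius $n\varepsilon$ about $x$ by $O(n^2)$ such balls. If $M_0$ is a large enough multiple of $n^3$, there are therefore two further entries $b_1,b_2$ at angles $\varphi_1,\varphi_2\in(n\varepsilon,\pi/2]$ from $x$. In particular,

$$\varepsilon=O(1/n),\qquad n\varepsilon=O(\sin\varphi_k),\quad k=1,2. \tag{7}$$

The entries $a_l$ will produce an approximate full turn, and $b_1,b_2$ will correct its error.

*Ordering.* Write $b_1=x\cos\varphi_1+u_1\sin\varphi_1$, where $u_1\perp x$ is a unit vector. For $\Theta\in\{0,\pi/2\}$, write $(\mathcal R(\Theta,x)b_2)\times x=u_2\sin\varphi_2$. The two choices give orthogonal unit vectors $u_2\perp x$. Fix one with $|u_1^\top u_2|\ge1/\sqrt2$.

Let $T_1$ be the ordered product of the rotations $\mathcal R(2\pi/n,a_l)$ with $l\le n\Theta/(2\pi)$. Let $T_2$ be the ordered product of the remaining ones. Replacing $a_l$ by $x$ changes each factor, and its lift, by $O(\varepsilon/n)$. Hence

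$$T_1=\mathcal R(\Theta,x)+O(\varepsilon),\qquad T_1T_2=I+O(\varepsilon),$$

and the product of the $n$ lifts is $-1+O(\varepsilon)$.

*Correction.* Put $b=T_1b_2$ and $y=T_1T_2x=x+O(\varepsilon)$. Then $b\times y=u_2\sin\varphi_2+O(\varepsilon)$. Define

$$p(\alpha)=T_1\mathcal R(\alpha,b_2)T_2x=\mathcal R(\alpha,b)y,\qquad \alpha_0=\frac{\sqrt n\,\varepsilon}{\sin\varphi_2}.$$

By (7), $\alpha_0=O(n^{-1/2})$ and $\alpha_0^2\sin\varphi_2=O(\varepsilon)$. For $|\alpha|\le\alpha_0$, Rodrigues' formula gives

$$p(\alpha)-x=\alpha\,u_2\sin\varphi_2+O(\varepsilon).$$

Consequently $x^\top(p-x)=-\frac12\|p-x\|^2=O(n\varepsilon^2)=O(\varepsilon\sin\varphi_1)$, and

$$b_1^\top\big(p(\pm\alpha_0)-x\big)=\varepsilon\sin\varphi_1\big(\pm\sqrt n\,u_1^\top u_2+O(1)\big).$$

For large $n$ these two values have opposite signs. So some $\alpha_2\in[-\alpha_0,\alpha_0]$ satisfies $b_1^\top p(\alpha_2)=b_1^\top x$. The points $p(\alpha_2)$ and $x$ then lie on one circle of radius $\sin\varphi_1$ about the axis $b_1$, at distance $O(\sqrt n\,\varepsilon)$. By (7), $\mathcal R(\alpha_1,b_1)p(\alpha_2)=x$ for some $\alpha_1=O(n^{-1/2})$.

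The rotation $\mathcal R(\alpha_1,b_1)T_1\mathcal R(\alpha_2,b_2)T_2$ fixes $x$ and is within $O(n^{-1/2})$ of $I$. It therefore equals $\mathcal R(-\alpha_3,x)$ with $\alpha_3=O(n^{-1/2})$. Add $\alpha_3$ to the angle of the last factor, whose axis is $a_n=x$.

The product of the rotations is now exactly $I$. The product of their lifts is $\pm1$ and is within $O(n^{-1/2})$ of $-1$, so it equals $-1$. The squared angles sum to $O(1/n)$. A large absolute $n$ completes the proof. ∎

## Appendix E: Proof of Lemma 5

We use two counting facts about families of sets of followers.

**(a)** If each set has at least $\delta N$ elements, then at least $\delta N/2$ followers each belong to at least a fraction $\delta/2$ of the sets. Otherwise, the average fraction would be less than $\delta/2+\delta/2$.

**(b)** Among $28m$ sets of size at least $N/14$, some $m$ have at least $N/\big(28\binom{28m}{m}\big)$ common elements. Indeed, by (a), at least $N/28$ followers each belong to at least $m$ sets, and the pigeonhole principle applies.

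*Item 1.* In every triple of followers, the vertex opposite a weakest pair is a hub of that pair. A pair therefore has at least $(N-2)/3$ hubs on average. For $N\ge14$, a pair that is not good has at most $(N-2)/6$ hubs. The fraction $f$ of good pairs thus satisfies $f+(1-f)/6\ge1/3$, so $f\ge1/5$.

*Item 2.* Take a maximal family of disjoint good pairs of this scale. Its fewer than $2M_1$ endpoints meet every good pair of the scale. Assign each pair to one such endpoint.

*Item 3.* Apply (b) to the hub sets of $28M_0$ disjoint good pairs of scale $j$. For large $N$, some $M_0$ of these pairs have $M_0$ common hubs. Apply Lemma 4 to their soft axes. This gives ordered pairs $\{x_l,y_l\}$ with axes $a_l$ and angles $\theta_l$. Choose distinct common hubs $h_1,\dots,h_m$. They are not endpoints of these pairs, and every edge of the resulting cycle has strength at least $2^j$.

Set $X_{x_1}=I$, $X_{y_l}=X_{x_l}\mathcal R(\theta_l,a_l)$ and $X_{h_l}=X_{x_{l+1}}=X_{y_l}$. By Lemma 4, this configuration closes up and is twisted. Only the edges $\{x_l,y_l\}$ carry energy, and their strengths are below $2^{j+1}$. By (1), the total energy is at most $2^j\sum_l\theta_l^2\le2^j/3$. ∎

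## Appendix F: Proof of Theorem 1

*Item 1.* Take the table (3), a network in $\mathcal F_N$ and a second-order critical point. Fix a component $C$ of the follower graph, and let $\mu$ be the largest $r_{0i}$ over its informed followers.

An edge $e$ of $C$ splits it in two. Apply Lemma 2 with $T$ one of the parts and $F=\{e\}$. Since $F'$ consists of at most $N$ leader edges, we get $(4N^2-N)r_e\le2N\mu$. Any two attitudes in $C$ are therefore within distance

$$\delta=\frac{2(N-1)}{4N-1}\,\mu .$$

Next take $T=C$, let $F$ be all its leader edges, and let $F'=\emptyset$. Lemma 2 gives $\mu\le2\delta=\frac{4N-4}{4N-1}\mu$. Hence $\mu=\delta=0$. As this holds for every component, $X=\mathbf I$.

This property persists under small perturbations of the table. Otherwise, since there are finitely many networks, one network would have second-order critical points $X^{(k)}\ne\mathbf I$ for tables converging to (3). Every limit point of $X^{(k)}$ is second-order critical for (3), so $X^{(k)}\to\mathbf I$. However, $\mathbf I$ is critical for every table, and its Hessian for (3) is positive definite. All nearby energies are thus strictly convex on one fixed coordinate ball about $\mathbf I$, a contradiction. Lemma 1 completes the proof of item 1. Admissible tables are dense, so $\kappa^*(\mathcal F_N)\le4N^2$.

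*Item 2.* Suppose that $\bar\kappa\le N^2/700$ and $N$ is large. We first find a number $\beta_0\le N$ and a path of at most $N/11+2$ followers with the following properties:

- every edge has strength at least $\beta_0$;
- the path has a configuration of energy at most $\beta_0/3$, with both ends at $I$, all relative angles below $\pi$, and product of lifts $-1$.

If some scale $j$ with $2^j\le N$ is crowded, delete $h_m$ from the cycle of Lemma 5 and take $\beta_0=2^j$.

Otherwise, by Lemma 5, at most $2M_1N(1+\log_2N)$ good pairs have strength below $N$. So at least $N^2/11$ pairs of followers have strength at least $N$. In the graph they form, repeatedly delete vertices of degree below $N/11$. This cannot remove all the edges, and the remaining graph contains a path with $m=\lceil N/11\rceil$ edges. Rotate by $2\pi/m$ about a fixed axis across each edge. The energy is at most

$$\frac{2\pi^2\bar\kappa}{m}\le\frac{22\pi^2}{700}N<\frac N3,$$

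so $\beta_0=N$ has the required properties.

Split the followers outside the path into two groups, each of size at least $2N/5$. Attach each group as leaves to a different end of the path, and make exactly these leaves informed. The follower graph is a tree. Each end is joined to the leader by a link of strength at least $N/5\ge\beta_0/5$.

Give every leaf the attitude $I$. The cyclic sequence formed by the leader and the path is twisted, and $U\le\beta_0/3<2\beta_0/5$. Lemma 3 with $\beta=\beta_0/5$ gives a trap, and Lemma 1 applies. ∎

## Appendix G: Proof of Theorem 2

*Item 1.* Take the table (4), a network in $\mathcal D_{N,\Delta}$ and a second-order critical point. Call $\max\{i,j\}$ the *level* of the edge $\{i,j\}$. Let $\rho_k$ be the largest $r_e$ at level $k$, or $0$ if that level is empty. Level $l$ has at most $\Delta_l$ edges. For $l>k$, their total weight is at most $\Delta_lw_l\le50^{k-l}w_k$.

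Suppose that $\{j,k\}$, with $j<k$, attains $\rho_k$. Let $T$ be the component of $j$ in the subgraph induced on $\{0,\dots,k-1\}$. Let $F$ consist of the edges from $T$ to $k$. Every other edge leaving $T$ has level above $k$, so $w(F')\le w_k/49\le w(F)/49$.

A simple path uses at most two edges of each level, because all edges of level $l$ contain the vertex $l$. Lemma 2 therefore applies with $\delta=2\sum_{l<k}\rho_l$. Dividing by $w(F)$ gives

$$\frac{48}{49}\rho_k\le4\sum_{l<k}\rho_l+2\sum_{l>k}50^{k-l}\rho_l .$$

Put $\mu=\max_k9^{-k}\rho_k$. Summing the two geometric series yields

$$\frac{48}{49}\mu\le\Big(\frac12+\frac{18}{41}\Big)\mu .$$

Since $\frac12+\frac{18}{41}<\frac{48}{49}$, we have $\mu=0$ and $X=\mathbf I$. The perturbation argument of Appendix F and Lemma 1 complete item 1.

*Item 2.* A configuration on a connected graph of followers extends to a network at no cost in energy. Attach the unused followers as a pendant path ending at the leader, and give this path the attitude of its point of attachment. Then multiply all attitudes on the left so that $X_0=I$.

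If a scale is crowded, extend the cycle of Lemma 5 in this way. The resulting network has one cycle, one informed follower and maximum degree three. It has a trap by Lemma 3 with $\beta=2^j$.

A table that serves all such networks therefore has no crowded scale. Lemma 5 then gives $N(N-1)/10\le2M_1NL$. Hence

$$\log_2\bar\kappa\ge L-1\ge\frac{N-1}{20M_1}-1,$$

which proves item 2.

*Item 3.* Suppose that the table serves $\mathcal D_{N,\Delta}$ and has anisotropy at most $\chi$. Then $\lambda_{\max}(\mathbf E(A_e))\le\chi s_e$ for every $e$. As in item 2, no scale is crowded. We may assume $L\le N\log_2N$, since otherwise the claim holds. The idea is to place paths in parallel, so that pairs of different scales yield links of comparable strength. Parallel connections were used to imitate weights in [15].

Partition the good pairs into stars as in Lemma 5. Call a star *large* if it has at least $N^{3/4}$ pairs. The other stars contain at most $2M_1LN^{3/4}=o(N^2)$ pairs in total. For large $N$, the large stars thus contain at least $N^2/11$ pairs, and at least $N/11$ followers are centers of large stars.

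For each such center $x$, fix one large star and denote its scale by $j(x)$. By fact (a) of Appendix E, there is a set $H_x$ of at least $N/14$ followers, each of which is a hub of at least $N^{3/4}/14$ pairs of this star. Put

$$m=\lceil20\chi\rceil,\qquad b=\big\lfloor\log_2\min\{\sqrt N,\Delta/2\}\big\rfloor\ge0 .$$

Say that $x$ *offers* the integer $t$ if $j(x)\le t\le j(x)+b$. We claim that fewer than $28m$ centers offer any given $t$.

Suppose otherwise. For large $N$, fact (b) gives centers $x_1,\dots,x_m$ offering $t$ and distinct followers $h_1,\dots,h_m\in\bigcap_lH_{x_l}$. These $2m$ vertices are distinct, since $x\notin H_x$. Consider the cyclic sequence $x_1,h_1,\dots,x_m,h_m$.

Join each consecutive center $x$ and hub $h$ by $2^{t-j(x)}$ paths $x$–$z$–$h$, where $\{x,z\}$ belongs to the star of $x$ and has $h$ as a hub. All middle vertices can be chosen distinct and outside the sequence, because $2m(\sqrt N+1)<N^{3/4}/14$ for large $N$. Each of the $2m$ links has strength at least $2^{t-1}$.

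Rotate by $\pi/m$ about a fixed axis from each vertex of the sequence to the next, so that the sequence is twisted. Give each middle vertex the attitude of its hub. By (1), each link has energy at most

$$2^{t-j(x)}\cdot\chi\,2^{j(x)+1}\cdot\frac{\pi^2}{2m^2}=\frac{\pi^2\chi\,2^t}{m^2}.$$

The total energy is at most $2\pi^2\chi2^t/m<2^t$. Extend to a network as in item 2, attaching the pendant path at a middle vertex. All degrees are at most $\max\{3,2^{b+1}\}\le\Delta$. Lemma 3 with $\beta=2^{t-1}$ gives a trap. This contradicts the hypothesis on the table and proves the claim.

Each center offers $b+1$ integers, all in $\{0,\dots,L+b-1\}$. Therefore

$$\frac N{11}(b+1)\le28m(L+b).$$

Finally, $b+1\ge\frac12\log_2\Delta$ for $3\le\Delta\le N$, and $m\le21\chi$. For $N\ge N_1(\chi)$, it follows that

$$\log_2\bar\kappa\ge L-1\ge(b+1)\Big(\frac{N}{308m}-1\Big)\ge\frac{cN}{\chi}\log_2\Delta$$

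with an absolute constant $c>0$. ∎
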